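\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,comma,authoryear]{natbib}
\usepackage[margin=1.25in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\Xn}{\mathbb X_n}
\newcommand{\F}{\mathcal F}
\newcommand{\Law}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
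\DeclareMathOperator{\vol}{vol}

\title{On the Statistical Information in an Entire Persistence Barcode}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The persistence barcode of $n$ random points consists of about $n$ real numbers, while its statistical theory mostly concerns the limits of a few functionals. We determine which local perturbations of the sampling density the entire barcode can detect. Let $f$ be any density on $\R^d$, $d\ge2$. Two perturbations of order $n^{-1/2}$ give degree-zero barcodes whose laws merge in total variation if and only if their scores have the same conditional expectation given $f(X)$. The barcode is observed exactly and at all scales, and $f$ needs no regularity. The same holds for \v{C}ech and Vietoris--Rips diagrams in all degrees at scales below the percolation threshold. It follows that a regular parametric model is $\F$-equivalent, in the sense of Vishwanath, Fukumizu, Kuriki and Sriperumbudur, exactly when the Fisher information in the barcode is $o(n)$. For $d\ge5$, the restriction to local perturbations cannot be removed.
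\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\Xn=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a density $f$ on $\R^d$. A topological analysis first replaces $\Xn$ by its persistence diagram, or barcode. It then applies some function to the barcode, such as a Betti curve, a landscape \citep{bubenik}, or a network trained to maximize Fisher information \citep{topofisher}. Information lost in the first step cannot be recovered in the second. The limits of all these methods are therefore set by the law of the barcode itself.

Much is known about particular functions of the barcode. In the thermodynamic regime, persistent Betti numbers satisfy laws of large numbers and central limit theorems \citep{hst,goel,krebs}. \citet{vfks} observed that the limits depend on $f$ only through the law of the real random variable $f(X)$, where $X\sim f$. They called two densities \emph{$\F$-equivalent} when these laws agree, constructed many $\F$-equivalent models, and proposed that topological summaries are asymptotically ancillary in such models. Conversely, \citet{fh} proved that for bounded densities the limiting mean Euler characteristic curve determines the $\F$-equivalence class.

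These results do not bound the information in the barcode. A test may use the exact values of all the bars, in a way that changes with $n$, and weak limit theorems say nothing about such a test. Exact values can carry a great deal: \citet{beers} show that under a rigidity condition the barcodes determine the point cloud up to isometry. This leaves the following question.

\begin{quote}
\emph{Which changes in the density can be detected by some function of the barcode?}
\end{quote}

The closest precedent that we know is on the line, where the degree-zero barcode is the unordered set of sample spacings. \citet{cibisov} showed that every symmetric test based on spacings has trivial power against $n^{-1/2}$-perturbations of the uniform density; see \citet[Theorem~9]{lockhart} for a general version. The proof uses the exact exchangeability of uniform spacings, and Lockhart notes that it already fails for overlapping spacings. In higher dimensions, zero Pitman efficiency is known for particular graph-based statistics \citep{bhattacharya}.

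\subsection{Contributions}

We answer the question for alternatives at distance $n^{-1/2}$, the scale at which efficiency and Fisher information are defined. The results cover the degree-zero barcode at all scales, and the diagrams in all degrees below the percolation threshold.

\begin{enumerate}[label=(\Roman*),leftmargin=*]
\item Two local alternatives are asymptotically indistinguishable by all tests based on the barcode if and only if their scores have the same conditional expectation given $f(X)$ (Theorem~\ref{thm:main}). This extends \v{C}ibisov's theorem to every dimension $d\ge2$ and every null density.

\item The Fisher information in the barcode is asymptotically at most that of this conditional expectation (Theorem~\ref{thm:fisher}). Hence $\F$-equivalence is necessary and sufficient for the local asymptotic ancillarity of the entire barcode (Corollary~\ref{cor:F}).

\item For $d\ge5$, a single Betti number consistently distinguishes certain fixed $\F$-equivalent Gaussian densities (Proposition~\ref{prop:fixed}). So the corresponding statement for fixed alternatives is false in general.
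\end{enumerate}

The proof replaces the exchangeability of spacings by an approximate exchangeability of distant cubes. Two facts make this possible. The edge lengths of a tree satisfy no algebraic relations, and the connections that a large cube makes between its boundary points say almost nothing about how many points it contains. The second fact is delicate at the percolation threshold, where we build on the method of \citet{akn}.

Section~\ref{sec:background} fixes notation and states the results that we quote. Section~\ref{sec:main} contains the main theorems. Sections~\ref{sec:pool} and~\ref{sec:mst} describe the two parts of the argument, and the proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists what remains open, and the appendix contains two auxiliary lemmas.

\section{Background}\label{sec:background}

Throughout, $d\ge2$, $B(x,R)$ is a closed Euclidean ball, $\omega_d=\vol B(0,1)$, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$. The union of multisets, with multiplicity, is written as a sum. Constants $C$ may change from line to line.

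\subsection{Barcodes and Spanning Trees}

For a locally finite $\xi\subset\R^d$, let $G_r(\xi)$ be the graph joining points at distance at most $r$. A component of $G_r(\xi)$ is \emph{adjacent} to $x\in\R^d$ if it meets $B(x,r)$. By a packing argument, the number of components adjacent to $x$ is bounded in terms of $d$.

We parametrize the \v{C}ech and Vietoris--Rips filtrations of a finite set $\xi$ so that the complex at scale $r$ has one-skeleton $G_r(\xi)$. Both filtrations have the same degree-zero barcode. It is equivalent to the function $r\mapsto\beta_0(\xi,r)$ that counts the components of $G_r(\xi)$, and also to the multiset of edge lengths of the minimal spanning tree of $\xi$.

\subsection{Local Alternatives and Fisher Information}

Let $L^2_0(f)$ be the space of $s$ with $\int sf=0$ and $\|s\|^2=\int s^2f<\infty$. A sequence of densities $f_n$ is a \emph{local alternative with score} $s\in L^2_0(f)$ if
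\[
\sqrt n\,\big(\sqrt{f_n}-\sqrt f\big)\longrightarrow\tfrac12s\sqrt f\quad\text{in }L^2(\R^d).
\]
Every $s\in L^2_0(f)$ occurs, and for bounded $s$ one may take $f_n=f(1+s/\sqrt n)$. If $f_n$ and $g_n$ have scores $s$ and $s'$, subadditivity of the squared Hellinger distance gives
\begin{equation}\label{eq:hell}
\limsup_n\TV(f_n^{\otimes n},g_n^{\otimes n})\le\tfrac12\|s-s'\|.
\end{equation}

A model $\{f_\theta\}$ is \emph{regular} if it is differentiable in quadratic mean at each $\theta$, that is, $\sqrt{f_{\theta+h}}=\sqrt{f_\theta}+\frac12h^\top s_\theta\sqrt{f_\theta}+o(|h|)$ in $L^2(\R^d)$. The score of a statistic $T_n$ is the conditional expectation of the score of the sample \citep{lecamyang}. Thus the Fisher information of $T_n$ in the direction $s$ is
\[
I_n(s)=\Var_f\E_f\Big[\sum_{i=1}^ns(X_i)\,\Big|\,T_n\Big]\le n\|s\|^2 .
\]
See \citet[Chapters 7 and 25]{vdv} for these notions.

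\subsection{Poisson Processes and Percolation}

Let $\eta$ be a Poisson process of intensity $\lambda$ on a cube. For a functional $H$ and a bounded measurable function $u(x,\eta)$, put
\[
D_xH=H(\eta\cup\{x\})-H(\eta),\qquad
\delta(u)=\sum_{x\in\eta}u(x,\eta\setminus\{x\})-\lambda\int u(x,\eta)\,dx .
\]
We use the Mecke formula and the following standard identities \citep{last,lastpenrose}:
\begin{align}
\E[H\delta(u)]&=\lambda\E\int u(x)D_xH\,dx,\label{eq:dual}\\
\E[\delta(u)^2]&=\lambda\E\int u(x)^2dx+\lambda^2\E\iint D_yu(x)\,D_xu(y)\,dx\,dy,\label{eq:iso}\\
\partial_\lambda^k\,\E H&=\int\E[D_{x_1}\cdots D_{x_k}H]\,dx_1\cdots dx_k.\label{eq:russo}
\end{align}
Here $H$ is square integrable in \eqref{eq:dual}, and bounded by a polynomial in $\#\eta$ in \eqref{eq:russo}.

Now let $\eta$ be Poisson on all of $\R^d$. There is a critical value $\lambda_c\in(0,\infty)$, depending on $d$, with the following properties.
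\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item For all $\lambda$ and $r$, almost surely $G_r(\eta)$ has at most one infinite component \citep[Chapter~3]{meesterroy}.
\item If $\lambda r^d<\lambda_c$, the probability that a component adjacent to $0$ leaves $B(0,R)$ decays exponentially in $R$ \citep[Section~10.1]{penrose}.
\item If $\lambda r^d>\lambda_c$ and $0<\alpha<1$, then with probability tending to one as $q\to\infty$, the graph $G_r(\eta\cap[0,q]^d)$ has a component that comes within $r$ of every face, and no other component of diameter at least $\alpha q$ (\citealp{penrosepisztora}; \citealp[Proposition~10.13]{penrose}).
\end{enumerate}

\section{Ancillarity, Fisher Information and $\F$-equivalence}\label{sec:main}

Fix a density $f$. In this section $T_n=T(n^{1/d}\Xn)$, where $T$ is one of the following.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item The degree-zero barcode. Here $f$ is arbitrary.
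\item The persistence diagrams in all degrees of the \v{C}ech or Vietoris--Rips filtration, restricted to scales in $[0,\rho]$. Here $0<\rho^d\|f\|_\infty<\lambda_c$.
\end{enumerate}
Write $\Law_g(T_n)$ for the law of $T_n$ when the sample has density $g$. Define the orthogonal projection $\Pi$ on $L^2_0(f)$ by
\[
(\Pi s)(X)=\E_f\big[s(X)\mid f(X)\big].
\]

\begin{theorem}\label{thm:main}
Let $f_n$ and $g_n$ be local alternatives to $f$ with scores $s$ and $s'$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\Pi s=\Pi s'$, then $\TV\big(\Law_{f_n}(T_n),\Law_{g_n}(T_n)\big)\to0$.
\item If $\Pi s\ne\Pi s'$, then $\liminf_n\TV\big(\Law_{f_n}(T_n),\Law_{g_n}(T_n)\big)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:fisher}
For every $s\in L^2_0(f)$ we have $\limsup_nI_n(s)/n\le\|\Pi s\|^2$. If $\Pi s\ne0$, then $\liminf_nI_n(s)/n>0$.
\end{theorem}

The condition $\Pi s=0$ is the infinitesimal form of $\F$-equivalence. For bounded densities it is the orthogonality condition $\langle f_\theta^k,\nabla_\theta f_\theta\rangle=0$, $k\ge0$, of \citet{vfks}.

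\begin{corollary}\label{cor:F}
Let $\{f_\theta:\theta\in\Theta\}$ be a regular model, with $\Theta\subset\R^p$ open and connected. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The densities $f_\theta$ are all $\F$-equivalent.
\item At every $\theta$, the Fisher information matrix of the degree-zero barcode is $o(n)$.
\item For every $\theta$ and $h$, the total variation distance between the laws of the degree-zero barcode under $\theta$ and $\theta+h/\sqrt n$ tends to zero.
\end{enumerate}
\end{corollary}

\begin{remark}
Since the convergence is in total variation, it applies to every procedure that reads the data only through $T_n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Take $s'=\Pi s$ in Theorem~\ref{thm:main} and apply the Neyman--Pearson bound to $g_n$. A level-$\alpha$ test of $f$ based on $T_n$ then has asymptotic power at most $\Phi(\Phi^{-1}(\alpha)+\|\Pi s\|)$ against $f_n$, where $\Phi$ is the standard normal distribution function. The sample itself attains this bound with $\|s\|$ in place of $\|\Pi s\|$.
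\item In a regular $\F$-equivalent model, no estimator based on the barcode is $\sqrt n$-consistent locally uniformly in $\theta$.
\item In such a model the parametric bootstrap is valid for all functions of the barcode at once. Indeed, Theorem~\ref{thm:main} applies to $\theta+h_n/\sqrt n$ whenever $h_n$ converges. So $\TV(\Law_{\hat\theta}(T_n),\Law_\theta(T_n))\to0$ in probability for any $\sqrt n$-consistent estimator $\hat\theta$ computed from the sample.
\end{enumerate}
\end{remark}

\begin{example}[Uniform densities]
If $f$ is uniform on a Borel set of finite positive volume, then $\Pi=0$. Every test of uniformity based on $T_n$ has trivial asymptotic power against every local alternative.
\end{example}

\begin{example}[Gaussian densities]
In the model $\mathcal N(\mu,\Sigma)$, put $Y=\Sigma^{-1/2}(X-\mu)$. The scores are $s=a^\top Y+\frac12(Y^\top AY-\tr A)$, and $\tr A$ is the corresponding derivative of $\log\det\Sigma$. Conditioning on $f(X)$ means conditioning on $|Y|$, so
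\[
\Pi s=\frac{\tr A}{2d}\,(|Y|^2-d).
\]
Of the $d(d+3)/2$ parameters, the barcode has information of order $n$ about exactly one, namely $\det\Sigma$.
\end{example}

Gaussian densities with a common determinant are $\F$-equivalent. They also show why we work with local alternatives.

\begin{proposition}\label{prop:fixed}
Let $d\ge5$, $\det\Sigma=1$ and $\Sigma\ne I$. For all sufficiently small $t>0$, there is a test of $\mathcal N(0,I)$ against $\mathcal N(0,\Sigma)$, based on $\beta_0(n^{1/d}\Xn,t)$, whose two error probabilities tend to zero.
\end{proposition}

Thus the assertion in \citet[Section~3]{vfks} that Betti numbers have no power against fixed $\F$-equivalent alternatives needs a restriction. The central limit theorem is centered at the exact mean, and two means with the same leading term can differ by much more than $\sqrt n$.

\section{Ancillarity I: Pooled Statistics}\label{sec:pool}

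A barcode collects values from all parts of space and forgets where they came from. The next definition isolates this property. Let $Q=[0,\ell)^d$, let $P_\lambda$ be the law of a Poisson process of intensity $\lambda$ on $Q$, and let $N$ be the number of points in $Q$. We describe a configuration in $Q$ by \emph{boundary data} $Z$ and a finite multiset $V$ of \emph{interior values}. Both $Z$ and the elements of $V$ lie in standard Borel spaces. Each element of $V$ has a positive integer size, and $|V|$ is the total size.

\begin{definition}\label{def:pool}
A function $T$ of finite configurations is \emph{pooled for $f$} if, for each large $\ell$, there are measurable maps $Z$ and $V$ as above with the following properties.
\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $N-|V|$ is a nonnegative function of $Z$. Fix finitely many cubes of the grid $Q+\ell\Z^d$, and let $\xi_1,\dots,\xi_m$ be the parts of $\xi$ in these cubes, translated to $Q$. Then $T(\xi)$ is a measurable function of the points outside these cubes, of $(Z(\xi_j))_{j\le m}$, and of $V(\xi_1)+\dots+V(\xi_m)$.
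\item Under each $P_\lambda$, the law of $(Z,V)$ is absolutely continuous with respect to $\Law(Z)\otimes\pi$ for some $\sigma$-finite measure $\pi$.
\item The fraction
\[
\iota_\ell(\lambda)=\frac{\Var_\lambda\E_\lambda[N\mid Z]}{\lambda\ell^d}\in[0,1]
\]
satisfies $\iota_\ell(f(X))\to0$ almost surely as $\ell\to\infty$, where $X\sim f$.
\end{enumerate}
\end{definition}

Condition (D3) says that $Z$ holds a vanishing fraction of the Fisher information about the intensity. For a bounded function $c$, let $S_n(c)=n^{-1/2}\sum_i(c(X_i)-\E c(X_i))$.

\begin{proposition}\label{prop:pool}
Let $T$ be pooled for $f$, and let $c\in L^2_0(f)$ be bounded with $\Pi c=0$. If the sample has density $f_n=f(1+b_n)$ with $\|b_n\|_\infty\to0$, then
\[
\E\,\big|\E[S_n(c)\mid T(n^{1/d}\Xn)]\big|\longrightarrow0 .
\]
\end{proposition}

The proof is in Section~\ref{pf:pool}, and the idea is as follows. Because $\Pi c=0$, cubes where $c>0$ can be matched with cubes of nearly the same intensity where $c<0$. By (D2), the conditional laws of $V$ given $Z$ can be approximated in total variation by finitely many laws. So we can also require matched cubes to have nearly the same conditional law. The union of their values then hardly reveals which of the two holds more points.

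\begin{proposition}\label{prop:B}
The statistic \textup{(B)} is pooled for $f$.
\end{proposition}

\section{Ancillarity II: The Barcode at All Scales}\label{sec:mst}

We now define $Z$ and $V$ for the degree-zero barcode. Put $w=\ell^{1/4}$, and divide $Q$ into equal cubical cells of diameter between $w/8$ and $w/4$. A configuration $\xi\subset Q$ is \emph{typical} if it meets every cell, has at most $\ell^{d+1}$ points, and is in general position. General position means that the pairwise distances are distinct and that any $d+1$ points are affinely independent. If $\xi$ is not typical, $Z$ records $\xi$ itself and $V$ is empty.

Let $\xi$ be typical. Then $G_{w/2}(\xi)$ is connected, so the edges of the minimal spanning tree have length at most $w/2$. The \emph{depth} of a point is its distance from $\R^d\setminus Q$. We use the following terms.
\begin{itemize}[leftmargin=*]
\item A point of $\xi$ is \emph{pinned} if its depth is at most $w$.
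\item A tree edge of length $r$ joins two components of the graph of all edges shorter than $r$. It is \emph{free} if at least one of these components has no pinned point.
\item A tree edge is \emph{deep} if both endpoints have depth greater than $\ell^{1/2}$.
\end{itemize}
Let $V$ be the multiset of lengths of the deep free edges, each of size one. Let $Z$ consist of the pinned points, their partition into components of $G_r(\xi)$ for every $r$, and the lengths of the free edges that are not deep.

\begin{proposition}\label{prop:A}
With these choices, the degree-zero barcode is pooled for every density $f$.
\end{proposition}

The main point is (D3). A point inserted deep inside $Q$ can change $Z$ only if it is adjacent to two large components at some scale. Such \emph{two-arm events} also control normal approximation for minimal spanning trees \citep{cs}. For our purpose it is not enough that they are rare. We must cover them by a function $u$ for which $\delta(u)$ has small variance.

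Fix $r$. For a cube $W$, let $W^\partial$ be the set of points of $W$ within distance $r$ of its complement. For $x\in W$, put $A_W(x,\eta)=1$ if $x\in W^\partial$, or if at least two components of $G_r(\eta\cap W)$ adjacent to $x$ meet $W^\partial$. Otherwise put $A_W(x,\eta)=0$. The next lemma will be used at the critical scale.

\begin{lemma}\label{lem:crit}
Let $\lambda,r,\eps>0$. There are a cube $W=[0,L)^d$ and a measurable function $u(x,\eta)$ of a point and a configuration in $W$ such that
\[
A_W\le u\le1\qquad\text{and}\qquad\E_\lambda[\delta(u)^2]\le\eps L^d .
\]
\end{lemma}

Away from the critical scale $r_c=(\lambda_c/\lambda)^{1/d}$, a standard renormalization argument treats all scales at once.

\begin{lemma}\label{lem:off}
Let $\eta$ be Poisson of intensity $\lambda$ on $\R^d$, let $0<\tau<r_c$, and put $R=\ell^{1/3}$. Consider the event that, for some $r\le\ell^{1/4}$ with $|r-r_c|\ge\tau$, two distinct components of $G_r(\eta\cap B(0,2R))$ are adjacent to $0$ and leave $B(0,R)$. Its probability is $o(\ell^{-p})$ for every $p$.
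\end{lemma}

\section{Proofs}\label{sec:proofs}

We first derive the results of Section~\ref{sec:main} from Propositions~\ref{prop:pool}, \ref{prop:B} and~\ref{prop:A} and the appendix. We then prove these propositions.

\subsection{Proof of Theorem~\ref{thm:main}}

For bounded $b,c\in L^2_0(f)$ and $0\le h\le1$, let $f_{n,h}=f\,(1+(b+hc)/\sqrt n)$. Write $\E_h$ for expectation when the sample has this density.

\emph{Part (i).} Bounded functions are dense in the kernel of $\Pi$, because $c-\Pi c$ is bounded when $c$ is. By \eqref{eq:hell}, it suffices to compare $f_{n,1}$ with $f_{n,0}$ when $\Pi c=0$. For measurable $\psi$ with values in $[0,1]$,
\[
\frac d{dh}\E_h\psi(T_n)=\E_h\Big[\psi(T_n)\sum_{i=1}^n\frac{c(X_i)}{\sqrt n+(b+hc)(X_i)}\Big].
\]
Each summand differs from $(c(X_i)-\E_hc(X_i))/\sqrt n$ by a centered variable of size $O(1/n)$. Therefore
\[
\TV\big(\Law_{f_{n,1}}(T_n),\Law_{f_{n,0}}(T_n)\big)\le\int_0^1\E_h\big|\E_h[S_n(c)\mid T_n]\big|\,dh+O(n^{-1/2}).
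\]
The integrand is at most $\|c\|_\infty$, and it tends to zero for each $h$ by Proposition~\ref{prop:pool}.

\emph{Part (ii).} Apply Lemma~\ref{lem:detect} to $s-s'$ to obtain $F_n$ and $\varphi$, and let $\Delta=|\int(s-s')\varphi f|>0$. Choose bounded $b$ and $c$ close to $s'$ and $s-s'$, so that $|\int c\varphi f|>\Delta/2$. Since $\int cf=0$,
\[
\frac d{dh}\E_hF_n=\sqrt n\int c\,\varphi_{n,h}f,
\]
where $\varphi_{n,h}$ is the function $\varphi_n$ of that lemma for the density $f_{n,h}$. By dominated convergence, the means of $F_n$ at $h=0$ and $h=1$ differ by $m_n\ge\sqrt n\Delta/2$ for large $n$. The variances are at most $Cn$. Applying the Cauchy--Schwarz inequality to $F_n-\E_0F_n$ gives
\[
m_n^2\le2\,(2Cn+m_n^2)\,\TV\big(\Law_{f_{n,1}}(T_n),\Law_{f_{n,0}}(T_n)\big).
\]
This is a positive lower bound on the distance that does not depend on $b$ and $c$. Letting $b\to s'$ and $c\to s-s'$ and using \eqref{eq:hell} completes the proof.\qed

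\subsection{Proof of Theorem~\ref{thm:fisher}}

The map $s\mapsto(I_n(s)/n)^{1/2}$ is a seminorm bounded by $\|s\|$. Let $c$ be bounded with $\Pi c=0$. Then $\E[S_n(c)\mid T_n]\to0$ in $L^1$ by Proposition~\ref{prop:pool}, and hence in $L^2$, since the fourth moments of $S_n(c)$ are bounded. By density, $I_n(c)=o(n)$ on the whole kernel of $\Pi$. Writing $s=\Pi s+(s-\Pi s)$ gives the upper bound.

If $\Pi s\ne0$, take $F_n$ from Lemma~\ref{lem:detect}. Then $\Cov(F_n,\sum_is(X_i))=n\int s\varphi_nf$. As $F_n$ is a function of $T_n$, the Cauchy--Schwarz inequality gives $I_n(s)\ge n(\int s\varphi_nf)^2/C$. The integral tends to $\int s\varphi f\ne0$.\qed

\subsection{Proof of Corollary~\ref{cor:F}}

By Theorems~\ref{thm:main} and~\ref{thm:fisher}, each of (ii) and (iii) says that $\E_\theta[s_\theta(X)\mid f_\theta(X)]=0$ for all $\theta$. Let $\psi$ be smooth on $[0,\infty)$, zero near $0$ and constant near infinity. Put
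\[
\Psi(\theta)=\int\psi(\sqrt{f_\theta})\,dx=\E_\theta\big[\psi(\sqrt{f_\theta(X)})/f_\theta(X)\big].
\]
As $\psi$ varies, these numbers determine the law of $f_\theta(X)$ and are determined by it. So (i) says that every $\Psi$ is constant. Since $\psi''$ is bounded and $|\psi'(a)|\le Ca$, Taylor's formula and regularity show that $\Psi$ is differentiable, with
\[
\nabla\Psi(\theta)=\tfrac12\E_\theta\big[s_\theta(X)\,\psi'(\sqrt{f_\theta(X)})/\sqrt{f_\theta(X)}\big].
\]
Here $\psi'$ ranges over $C_c^\infty(0,\infty)$. Hence all these gradients vanish if and only if $\E_\theta[s_\theta(X)\mid f_\theta(X)]=0$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}

For a graph $H$ on $k\ge1$ vertices, let $m(H)=\sum_A(-1)^{k-\#A}\beta_0(H[A])$, summed over the subsets $A$ of its vertices. Then $|m(H)|\le k2^k$, and $m=-1$ for a single edge. Additivity of $\beta_0$ gives $m(H)=0$ when $H$ is disconnected. With $r=tn^{-1/d}$, M\"obius inversion gives
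\[
\E\beta_0(\Xn,r)=\sum_{k=1}^n\binom nk\E\,m\big(G_r(\{X_1,\dots,X_k\})\big).
\]
Put $y_i=X_i-X_1$, and let $\bar y$ be the mean of $y_1,\dots,y_k$. As $\det\Sigma=1$, the vector $(y_2,\dots,y_k)$ has density
\[
k^{-d/2}(2\pi)^{-d(k-1)/2}\exp\Big(-\tfrac12\sum_{i=1}^k(y_i-\bar y)^\top\Sigma^{-1}(y_i-\bar y)\Big).
\]
The set on which the graph is connected has volume at most $k^{k-2}(\omega_dr^d)^{k-1}$, by counting spanning trees. On this set the densities for $\Sigma$ and $I$ differ by at most $Ck^3r^2$. So the $k$th terms differ by at most $nr^2(Ct^d)^{k-1}$, and for small $t$ the terms with $k\ge3$ contribute at most $Cnr^2t^{2d}$ to the difference of the means.

The terms with $k=1$ agree. By Taylor expansion, those with $k=2$ differ by
\[
(c_d+o(1))\,nr^2t^d\,(\tr\Sigma^{-1}-d),\qquad c_d>0 .
\]
The inequality of arithmetic and geometric means gives $\tr\Sigma^{-1}>d$. For small $t$, the two means therefore differ by at least a constant times $n^{1-2/d}$. Moving one point changes $\beta_0$ by a bounded amount, so both variances are $O(n)$ by the Efron--Stein inequality. Since $1-2/d>1/2$, Chebyshev's inequality completes the proof.\qed

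\subsection{Proof of Proposition~\ref{prop:pool}}\label{pf:pool}

We may assume $|c|\le1$. Fix $\eps>0$.

\emph{Step 1: finitely many types.} Choose $K$ with $\pr(f(X)\notin(1/K,K))\le\eps^2$. By (D3), choose $\ell$ with $\int f\,\iota_\ell(f)\le\eps^2$. In this proof, $C$ depends only on $K$ and $\ell$.

Let $\gamma>0$. Partition $[1/K,K]$ into finitely many intervals $J_m$, with points $\lambda_m\in J_m$, such that $\TV(P_\lambda,P_{\lambda_m})\le\gamma$ for $\lambda\in J_m$. We choose $K$ and the partition so that no endpoint is an atom of $f(X)$. By (D2), the conditional laws of $V$ given $Z$ under $P_{\lambda_m}$ lie almost surely in the separable space $L^1(\pi)$. Hence there are a measurable function $a_m(Z)$ with finitely many values and probability measures $\pi_{m,a}$ such that
\begin{equation}\label{eq:types}
\E_{\lambda_m}\TV\big(P_{\lambda_m}(V\in\cdot\mid Z),\,\pi_{m,a_m(Z)}\big)\le\gamma .
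\end{equation}

\emph{Step 2: discretization.} Let $Q_j$ be the cubes of the grid $n^{-1/d}(Q+\ell\Z^d)$. Let $\bar f_n$ and $\bar c_n$ be the step functions obtained by averaging $f$ and $c$ over these cubes, and let $c_j$ be the value of $\bar c_n$ on $Q_j$. By Lebesgue's differentiation theorem, $\bar c_n\to c$ and $\bar f_n\to f$ almost everywhere. By Scheff\'e's lemma, $\zeta_n=\|f_n-\bar f_n\|_1^{1/2}\to0$.

Call $Q_j$ \emph{flat of level $m$} if $\bar f_n\in J_m$ on $Q_j$ and $n\int_{Q_j}|f_n-\bar f_n|\le\zeta_n$. At most $n\zeta_n$ cubes violate the last inequality. There are at most $Cn$ flat cubes, and the remaining cubes have total $f_n$-mass at most $\eps^2+o(1)$. Since $\one\{\bar f_n\in J_m\}$ converges almost everywhere and is dominated by $K\bar f_n$,
\begin{equation}\label{eq:balance}
\frac{\ell^d}n\sum_{j\text{ flat of level }m}c_j=\int_{\{\bar f_n\in J_m\}}c\,dx+o(1)\longrightarrow\int_{\{f\in J_m\}}c\,dx=0 .
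\end{equation}
The last equality holds because $\Pi c=0$.

Let $N_j$ be the number of sample points in $Q_j$, and put $S_n'=n^{-1/2}\sum_{j\text{ flat}}c_j(N_j-\E N_j)$. Then $\E(S_n(c)-S_n')^2\le\eps^2+o(1)$.

\emph{Step 3: matching.} For the flat cubes, take independent variables $\sigma_j$, independent of the sample, equal to $\operatorname{sign}(c_j)$ with probability $|c_j|/2$ and to $0$ otherwise. Call $Q_j$ \emph{active} if $\sigma_j\ne0$. Put
\[
R=\sum_{j\text{ flat}}\sigma_j(N_j-\E N_j),\qquad\text{so that}\qquad S_n'=2n^{-1/2}\E[R\mid\Xn].
\]
Let $(Z_j,V_j)$ be the data of the rescaled configuration in $Q_j$. The \emph{type} of a flat cube of level $m$ is $(m,a_m(Z_j))$. Within each type, match cubes of sign $+1$ with cubes of sign $-1$, in a fixed order, until one sign is exhausted.

Let $\mathcal Z$ be the $\sigma$-field generated by the signs and by the $Z_j$ of the active cubes. The matching is $\mathcal Z$-measurable. Let $\mathcal G$ be generated by $\mathcal Z$, by the points outside the matched cubes, and by $V_j+V_{j'}$ for each matched pair $(j,j')$. By (D1), both $T_n=T(n^{1/d}\Xn)$ and the total number of points are $\mathcal G$-measurable. Thus
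\begin{equation}\label{eq:reduce}
\E\big|\E[S_n(c)\mid T_n]\big|\le\eps+o(1)+2n^{-1/2}\,\E\big|\E[R\mid\mathcal G]\big| .
\end{equation}

\emph{Step 4: Poissonization.} Let $\E^*$ denote expectation when the sample is replaced by a Poisson process of intensity $nf_n$. This does not change $\E N_j$. Let $M=\E^*[R\mid\mathcal G]$, which is a function of the signs and of the points in the active cubes. The sample is the Poisson process conditioned on having $n$ points. This event belongs to $\mathcal G$, so $M$ is also a version of $\E[R\mid\mathcal G]$.

The total $f_n$-mass of the active cubes has mean at most $1/2$ and variance $O(1/n)$. So it exceeds $3/4$ with probability $o(1)$. This event contributes $o(\sqrt n)$ to $\E|M|$, because $\E[R^2\mid(\sigma_j)]\le n$. On a set of mass $p\le3/4$, the law of the sample has density at most
\[
\max_k\pr\big(\mathrm{Poisson}((1-p)n)=k\big)\big/\pr\big(\mathrm{Poisson}(n)=n\big)\le C_0
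\]
with respect to that of the Poisson process, where $C_0$ is an absolute constant. Therefore
\begin{equation}\label{eq:depoisson}
\E|M|\le C_0\,\E^*|M|+o(\sqrt n).
\end{equation}

\emph{Step 5: three variance bounds.} Under $\E^*$ the cubes are independent, and they remain so given $\mathcal Z$. The law of the rescaled configuration in a flat cube is within $\zeta_n$ of $P_\lambda$ in total variation, where $\lambda$ is the value of $\bar f_n$ on that cube. It is thus within $\gamma+\zeta_n$ of $P_{\lambda_m}$. Also $\E^*N_j^4\le C$.

For a matched pair with $\sigma_j=1$, let $g_{jj'}=\E^*[\,|V_j|-|V_{j'}|\mid\mathcal Z,V_j+V_{j'}]$. Since $N_j-|V_j|$ is a function of $Z_j$, we have $M=M_1+M_2+M_3$, where
\begin{gather*}
M_1=\sum_{j\text{ active}}\sigma_j\big(\E^*[N_j\mid Z_j]-\E^*N_j\big),\qquad
M_2=\sum_{\substack{j\text{ active,}\\\text{unmatched}}}\sigma_j\big(N_j-\E^*[N_j\mid Z_j]\big),\\
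M_3=\sum_{\text{pairs}}\big(g_{jj'}-\E^*[g_{jj'}\mid\mathcal Z]\big).
\end{gather*}
The terms of each sum are orthogonal. By Lemma~\ref{lem:elem}(ii), which also shows that $\iota_\ell$ is continuous,
\[
\E^*M_1^2\le n\int\bar f_n\,\iota_\ell(\bar f_n)+o(n)\le\eps^2n+o(n).
\]

Let $U$ be the number of unmatched active cubes. It is the sum over types of $|\sum_j\sigma_j\one\{Q_j\text{ has that type}\}|$. Each inner sum has standard deviation $O(\sqrt n)$. Its mean is $\frac12\sum_jc_j\pr^*(a_m(Z_j)=a)$, summed over the flat cubes of level $m$. Replacing these probabilities by $P_{\lambda_m}(a_m(Z)=a)$ costs at most $C(\gamma+\zeta_n)n$ in total over all types. So \eqref{eq:balance} gives $\E^*U\le C\gamma n+o(n)$. By the Cauchy--Schwarz inequality,
\[
\E^*M_2^2\le(\E^*U)^{1/2}(Cn)^{1/2}\le C\gamma^{1/2}n+o(n).
\]

Let $\tau_j$ be the total variation distance between the conditional law of $V_j$ given $Z_j$ and the measure $\pi_{m,a}$ of its type. By \eqref{eq:types} and Lemma~\ref{lem:elem}(i), $\E^*\tau_j\le4\gamma+3\zeta_n$. The conditional laws in a matched pair are within $\tau_j+\tau_{j'}$ of each other. Lemma~\ref{lem:elem}(iii), applied given $\mathcal Z$, and the Cauchy--Schwarz inequality yield
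\[
\E^*M_3^2\le\Big(2\sum_{j\text{ flat}}\E^*\tau_j\Big)^{1/2}\Big(\sum_{j\text{ flat}}\E^*N_j^4\Big)^{1/2}\le C\gamma^{1/2}n+o(n).
\]

By \eqref{eq:reduce} and \eqref{eq:depoisson}, the upper limit of $\E|\E[S_n(c)\mid T_n]|$ is at most $\eps+2C_0(\eps+C\gamma^{1/4})$. Let $\gamma\to0$ and then $\eps\to0$.\qed

\subsection{Proof of Proposition~\ref{prop:B}}

Let $Z$ be the union of the components of $G_\rho(\xi)$ that come within $\rho$ of the complement of $Q$. Let $V$ be the multiset of the other components, each taken up to translation and with size equal to its number of points. The components in $V$ remain components whatever lies outside $Q$. The diagrams up to scale $\rho$ are the unions of those of the components. This proves (D1).

Let $O(Z)$ be the set of points of $Q$ within distance $\rho$ of $Z$ or of the complement of $Q$. If $z$ is a possible value of $Z$, then $Z(\xi)=z$ if and only if $\xi\cap O(z)=z$. By the Mecke formula, given $Z$, the set $\xi\setminus Z$ is a Poisson process on $Q\setminus O(Z)$. Its law is absolutely continuous with respect to $P_\lambda$. So (D2) holds with $\pi$ the law under $P_\lambda$ of the multiset of all components.

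Finally, $\Var(N\mid Z)=\lambda(\ell^d-\vol O(Z))$, so $\iota_\ell(\lambda)=\ell^{-d}\,\E\vol O(Z)$. By (P2), this tends to zero when $\lambda\rho^d<\lambda_c$.\qed

\subsection{Proof of Lemma~\ref{lem:crit}}

Constants here depend only on $\lambda$, $r$ and $d$. In Steps 1--3, $\eta$ is a Poisson process on a cube $W$ of side $L\ge16$, and $\Gamma$ ranges over the components of $G_r(\eta)$. Steps 1 and 2 adapt the argument of \citet{akn}.

\emph{Step 1: scores of components.} Let $v(\Gamma)$ be the volume of the set of points of $W$ within distance $r$ of $\Gamma$, and put $h(\Gamma)=\#\Gamma-\lambda v(\Gamma)$. We show that
\begin{equation}\label{eq:h2}
\E\sum_\Gamma h(\Gamma)^2\le CL^d\log\log L .
\end{equation}
By the Mecke formula, with $\mathbf x=\{x_1,\dots,x_k\}$,
\begin{equation}\label{eq:mecke}
\E\sum_\Gamma\phi(\Gamma)=\sum_{k\ge1}\frac{\lambda^k}{k!}\int_{W^k}\phi(\mathbf x)\,e^{-\lambda v(\mathbf x)}\one\{G_r(\mathbf x)\text{ is connected}\}\,d\mathbf x .
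\end{equation}
Comparing the intensities $\lambda$ and $\lambda e^\theta$ gives
\[
\E\sum_\Gamma\#\Gamma\,\exp\big(\theta\#\Gamma-\lambda(e^\theta-1)v(\Gamma)\big)=\lambda e^\theta L^d .
\]
Put $\alpha=1+\lambda\omega_dr^d$, so that $\lambda v(\Gamma)$ and $|h(\Gamma)|$ are at most $\alpha\#\Gamma$. For $|\theta|\le1$ we have $e^\theta-1\le\theta+\theta^2$, and hence
\[
\E\sum_\Gamma\#\Gamma\,\exp\big(\theta h(\Gamma)-\alpha\theta^2\#\Gamma\big)\le e\lambda L^d .
\]
Suppose that $2^j\le\#\Gamma<2^{j+1}$ and $h(\Gamma)^2\ge t\#\Gamma$. Then $t\le\alpha^22^{j+1}$, so both values $\theta=\pm(t2^{-j})^{1/2}/(4\alpha)$ lie in $[-1,1]$. For one of them, the exponent above is at least $t/(8\alpha)$. The expected number of points in such components is therefore at most $2e\lambda L^de^{-t/(8\alpha)}$.

Components with at most $L^{d+1}$ points involve $O(\log L)$ values of $j$. They contribute at most
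\[
\lambda L^d\int_0^\infty\min\{1,\,Ce^{-t/(8\alpha)}\log L\}\,dt\le CL^d\log\log L
\]
to \eqref{eq:h2}. Larger components contribute at most $\alpha^2\E[(\#\eta)^2\one\{\#\eta>L^{d+1}\}]\le C$.

\emph{Step 2: the mean of $A_W$.} Let $\kappa$ be the number of components, and let $\kappa^\circ$ be the number that do not meet $W^\partial$. Let $x\in W\setminus W^\partial$ be adjacent to exactly $a$ components that meet $W^\partial$. Then $D_x(\kappa^\circ-\kappa)=(a-1)_+$, so
\begin{equation}\label{eq:A}
A_W(x,\eta)=\min\{1,D_x(\kappa^\circ-\kappa)\},\qquad x\in W\setminus W^\partial .
\end{equation}
The differences $D_x\kappa$ and $D_x\kappa^\circ$ are bounded on all of $W$. Differentiating \eqref{eq:mecke} shows that $\lambda\partial_\lambda\E(\kappa-\kappa^\circ)$ is the expected sum of $h(\Gamma)$ over the components meeting $W^\partial$. The expected number of these components is at most $\lambda\vol W^\partial\le CL^{d-1}$. By \eqref{eq:russo}, \eqref{eq:h2} and the Cauchy--Schwarz inequality,
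\begin{equation}\label{eq:twoarm}
\E\int_WA_W\,dx\le CL^{d-1}+C(L^{d-1}\cdot L^d\log\log L)^{1/2}\le CL^{d-1/3}.
\end{equation}

\emph{Step 3: the variance of $\delta(A_W)$.} We have $D_yD_x\kappa\ge0$ when $|x-y|>r$. Indeed, $1-D_x\kappa$ counts the components adjacent to $x$, and adding $y$ can only merge them. The same holds for $\kappa^\circ$, since $\kappa^\circ+1$ counts the components after an extra vertex has been joined to all points in $W^\partial$. For $|x-y|\le r$ the second differences are bounded.

Differentiating \eqref{eq:mecke} twice gives $\lambda^2\partial_\lambda^2\E\kappa=\E\sum_\Gamma(h(\Gamma)^2-\#\Gamma)$. The same formula holds for $\kappa^\circ$, with the sum restricted to components that avoid $W^\partial$. By \eqref{eq:russo} and \eqref{eq:h2},
\[
\E\iint\big(|D_yD_x\kappa|+|D_yD_x\kappa^\circ|\big)\,dx\,dy\le\partial_\lambda^2\E(\kappa+\kappa^\circ)+CL^d\le CL^d\log\log L .
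\]
By \eqref{eq:A}, this integrand dominates $(D_yA_W(x))^2=|D_yA_W(x)|$. So \eqref{eq:iso} gives
\begin{equation}\label{eq:var}
\E[\delta(A_W)^2]\le CL^d\log\log L .
\end{equation}

\emph{Step 4: averaging over scales.} Let $L_k=2^{(12d)^k}$ and $W=[0,L_m)^d$. For $1\le k\le m$, tile $W$ by cubes of side $L_k$, and let $u_k(x,\eta)=A_{W'}(x,\eta)$, where $W'$ is the tile containing $x$. A component of $G_r(\eta\cap W')$ that avoids $(W')^\partial$ is a component of $G_r(\eta)$ that avoids $W^\partial$. Hence $u_k\ge A_W$.

The tiles are independent and $\log\log L_k\le Ck$, so \eqref{eq:var} gives $\E[\delta(u_k)^2]\le CkL_m^d$. Adding $x$ changes only the term of $\delta(u_j)$ that belongs to its tile $W'$, and this term is bounded by $\#(\eta\cap W')+\lambda L_j^d$. Thus $\E(D_x\delta(u_j))^2\le CL_j^{2d}$. For $j<k$, \eqref{eq:dual}, \eqref{eq:twoarm} and the Cauchy--Schwarz inequality give
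\[
\big|\E[\delta(u_j)\delta(u_k)]\big|=\lambda\Big|\E\int u_k(x)\,D_x\delta(u_j)\,dx\Big|\le CL_m^d\,L_k^{-1/6}L_j^d\le CL_m^d\,L_k^{-1/12}.
\]
Put $H_m=\sum_{k\le m}1/k$ and $u=H_m^{-1}\sum_{k\le m}u_k/k$. Then $A_W\le u\le1$, and
\[
\E[\delta(u)^2]\le CL_m^d\,(H_m+1)/H_m^2 .
\]
This is at most $\eps L_m^d$ for large $m$.\qed

\subsection{Proof of Lemma~\ref{lem:off}}

The scales $r\le r_c-\tau$ are covered by (P2) at the single scale $r_c-\tau$.

For the other scales, let $J$ be an interval and let $q\ge4\sup J$. For $z\in\Z^d$, put $K_z'=qz+[-q/2,q/2)^d$ and $K_z=qz+[-2q,2q]^d$. Call a component \emph{large} if its diameter is at least $q/2$. Call $z$ \emph{good} if, for every $r\in J$, the graph $G_r(\eta\cap K_z')$ has a large component and $G_r(\eta\cap K_z)$ has only one. Two sites are neighbors if they are at $\ell^\infty$-distance one. Fix a small $p_0>0$ depending only on $d$.

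Let $r\ge r_c+\tau$. By (P3), the two conditions hold at scale $r$ with probability above $1-p_0/2$ when $q$ is large. For fixed $q$, the graphs are almost surely constant for scales near $r$. So $r$ has a neighborhood $J$ for which a site is bad with probability at most $p_0$. The same bound holds for $J=[t,2t]$ and $q=8t$ whenever $t$ is large enough. Indeed, $K_z$ can then be divided, compatibly with $K_z'$, into a bounded number of equal cubes of diameter at most $t/2$, and $z$ is good if these are all occupied. By compactness, for large $\ell$ we can cover $[r_c+\tau,\ell^{1/4}]$ by $O(\log\ell)$ such intervals, each with $q\le8\ell^{1/4}$.

Fix one interval, and let $k=\lfloor R/(q\sqrt d)\rfloor-3$. This is at least a constant times $\ell^{1/12}$. Let $S$ be the connected component of $0$ in the set consisting of $0$ and the bad sites. Any $k$ sites include at least $k/9^d$ whose cubes $K_z$ are disjoint. Counting paths gives
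\[
\pr\big(S\not\subset[-k,k]^d\big)\le3^{dk}p_0^{k/9^d}\le2^{-k}.
\]
Suppose that $S\subset[-k,k]^d$. Its outer boundary is the set of sites outside $S$ that have a neighbor in $S$ and can be joined to infinity without meeting $S$. This set is connected \citep{timar}. Its sites are good, and their cubes $K_z$ lie in $B(0,R)$. For good neighbors $z$ and $z'$ we have $K_{z'}'\subset K_z\cap K_{z'}$, so their large components intersect. Hence, for each $r\in J$, the large components along the outer boundary all belong to one component of $G_r(\eta\cap B(0,R))$.

A path that starts within $r$ of the origin and leaves $B(0,R)$ visits $K_z'$ for some $z$ in the outer boundary, and later leaves $K_z$. It therefore meets the large component of $K_z$. So any two such paths are connected. A union bound over the intervals completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:A}}

\emph{Condition \textup{(D1)}.} Let $\xi$ be typical. As the scale increases, each free edge lowers by one the number of components without pinned points. The other tree edges do not change this number, and it ends at zero. So the number of components of $G_r(\xi)$ without pinned points equals the number of free edges longer than $r$. At $r=0$, this shows that $N-|V|$ is a nonnegative function of $Z$.

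Now take a configuration in $\R^d$ and finitely many grid cubes. Call a point \emph{hidden} if it is an unpinned point of one of these cubes and that cube is typical. The positions of all other points are part of the data in (D1).

Let $x$ be hidden and let $y$ be a point outside its cube, so that $|x-y|>w$. The point at distance $w/2$ from $x$ in the direction of $y$ lies in the cube of $x$. Hence it is within $w/4$ of a point $z$ of the configuration, and both $|x-z|$ and $|z-y|$ are less than $|x-y|$. By induction on length, all such edges $\{x,y\}$ can be deleted from $G_r$ without changing its components.

After this deletion, the components that consist of hidden points are counted by the free edges longer than $r$. Their number is given by the $Z(\xi_j)$ and $\sum_jV(\xi_j)$. The number of other components is determined by the positions of the points that are not hidden, together with the partitions recorded in the $Z(\xi_j)$. Thus the data determine $\beta_0$ at every scale.

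\emph{Condition \textup{(D2)}.} Let $\pi$ be the sum over $k\ge0$ of Lebesgue measure on multisets of $k$ real numbers, where the term $k=0$ is a unit mass. It suffices to treat typical configurations with a fixed number $N$ of points. Up to a null set, these form finitely many open subsets of $Q^N$ on each of which the order of the pairwise distances, the set of pinned labels, and the set of labels of depth greater than $\ell^{1/2}$ are constant. On one such set, let $F$ be the map that lists the coordinates of the pinned points and the lengths of the tree edges not recorded in $V$. Then $Z$ is a function of $F$.

We claim that the differentials of the lengths in $V$ are linearly independent modulo those of the coordinates of $F$. A linear relation would give weights $a_{xy}$ on the tree edges, nonzero on some deep edge, such that
\[
\sum_{y:\,xy\text{ is a tree edge}}a_{xy}\,\frac{x-y}{|x-y|}=0\qquad\text{at every unpinned point }x .
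\]
By general position, each such sum has either no nonzero term or at least $d+1\ge3$. Start at an endpoint of a deep edge of nonzero weight, and follow edges of nonzero weight for $k=\lceil\log_2N\rceil+1$ steps without backtracking. No pinned point is met, since $kw/2+w<\ell^{1/2}$ for large $\ell$. So there are at least two choices at every step. In a tree these paths end at different points, which gives $2^k>N$ points. This contradiction proves the claim.

The map $F$ is real analytic, so it has locally constant rank outside a closed null set. Near any other point, the rank theorem and the claim give smooth coordinates $(y,v,y')$ in which $F$ depends only on $y$, and $v$ lists the lengths in $V$. Let $A$ be a measurable set of pairs $(z,V)$ whose sections at fixed $z$ are all $\pi$-null. By Fubini's theorem, the event $\{(Z,V)\in A\}$ is Lebesgue-null in each chart. Countably many charts suffice, and (D2) follows.

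\emph{Condition \textup{(D3)}.} We show that $\iota_\ell(\lambda)\to0$ for every $\lambda>0$. Let $\eta\sim P_\lambda$, and let $H=\E[N\mid Z]-\lambda\ell^d$, regarded as a fixed function of $Z$. Given $\eps>0$, take $L$ and $u$ from Lemma~\ref{lem:crit} with $r=r_c$. Let $U$ be the union of the cubes $W$ of the grid $[0,L)^d+L\Z^d$ whose points all have depth greater than $2\ell^{1/2}$. Then $\vol(Q\setminus U)=o(\ell^d)$. Define $u$ on each of these cubes by translation, and put $u=0$ off $U$.

Let $0<\tau<\min\{1,r_c\}$. Put $\tilde u(x,\eta)=1$ if $x\notin U$. For $x\in W\subset U$, also put $\tilde u(x,\eta)=1$ if two points of $\eta\cup\{x\}$, both within $r_c+1$ of $W$, are at a distance in $[r_c-\tau,r_c+\tau]$. In all other cases put $\tilde u=u$.

The variable $\delta((\tilde u-u)\one_U)$ is a sum of centered terms, one for each cube $W$. Each term is independent of all but a bounded number of the others, and its law does not depend on $\ell$. It is bounded by $\#(\eta\cap W)+\lambda L^d$, and it tends to zero almost surely as $\tau\to0$. We can therefore fix $\tau$, independently of $\ell$, so that the sum has second moment at most $\eps\ell^d$. Then
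\begin{equation}\label{eq:utilde}
\|\delta(\tilde u)\|_2\le2(\eps\ell^d)^{1/2}+o(\ell^{d/2}).
\end{equation}

Let $R=\ell^{1/3}$. For $x\in U$, let $E_x$ be the event that $\eta$ or $\eta\cup\{x\}$ is not typical, or that the event of Lemma~\ref{lem:off}, translated to $x$, occurs. Then $\pr(E_x)=o(\ell^{-p})$ for every $p$, uniformly in $x$. Suppose that $\tilde u(x,\eta)<1$ and that $E_x$ fails. We claim that
\begin{equation}\label{eq:simple}
\text{for every $r$, at most one component of $G_r(\eta)$ adjacent to $x$ leaves $B(x,R)$.}
\end{equation}
For $r>w$ the graph is connected. For $r\le w$ with $|r-r_c|\ge\tau$, the claim holds because $E_x$ fails. For $|r-r_c|<\tau$, the edges of $\eta\cup\{x\}$ with an endpoint in the cube $W\ni x$ are the same at scales $r$ and $r_c$. Since $A_W(x,\eta)=0$ at scale $r_c$, all but at most one of the components adjacent to $x$ lie in $W$, and $W\subset B(x,R)$ for large $\ell$. This proves \eqref{eq:simple}.

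By \eqref{eq:simple}, inserting $x$ does not change, at any scale, which points outside $B(x,R)$ are connected to each other. All points of depth at most $\ell^{1/2}+w$ lie outside this ball. For a typical configuration, these points and their connections at all scales determine $Z$. Hence $D_xH=0$.

Since $N-\lambda\ell^d=\delta(1)$, the identity \eqref{eq:dual} now gives
\[
\E H^2=\E[H\delta(\tilde u)]+\lambda\E\int(1-\tilde u)D_xH\,dx
\le\|H\|_2\|\delta(\tilde u)\|_2+\lambda\int_U\E\big[\one_{E_x}|D_xH|\big]\,dx .
\]
By the Mecke formula, $\lambda\int\E(D_xH)^2dx\le2\E[(N+\lambda\ell^d)H^2]$, which grows at most polynomially in $\ell$. So the last term is $o(1)$, by the Cauchy--Schwarz inequality. With \eqref{eq:utilde}, we obtain $\limsup_\ell\ell^{-d}\E H^2\le4\eps$. As $\eps$ was arbitrary, (D3) follows.\qed

\section{Discussion}\label{sec:discussion}

At the scale $n^{-1/2}$, the barcode responds only to changes in the law of $f(X)$, and it responds to all of them. The loss of information found by \citet{vfks} in the limits of Betti numbers therefore already occurs when the barcode is formed. In settings (A) and (B), no vectorization of the barcode and no increase in numerical precision can undo it.

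Three questions are not settled here. The first concerns positive degrees above the percolation threshold. Endpoints of bars in different degrees can satisfy polynomial identities. For example, the three sides of an acute triangle and its circumdiameter all appear in its \v{C}ech diagrams. Below the threshold these identities stay within small components, which we treat as single values. Above it they may link distant points, and in view of \citet{beers} we do not claim that Theorem~\ref{thm:main} extends.

The second is the limit of $I_n(s)/n$ when $\Pi s\ne0$. It would be useful to know whether it is attained by linear combinations of Betti numbers. The third concerns fixed alternatives. Proposition~\ref{prop:fixed} rules out a general statement for $d\ge5$, but it leaves open whether the exact barcodes of two smooth $\F$-equivalent densities are asymptotically indistinguishable when $d=2$ or $d=3$.

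\appendix
\section{Supplementary Results}

\begin{lemma}\label{lem:elem}
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For two laws $\mu,\nu$ of a pair $(Z,V)$,
\[
\int\TV\big(\mu(\cdot\mid z),\nu(\cdot\mid z)\big)\,\mu(Z\in dz)\le2\TV(\mu,\nu).
\]
\item On any set of laws of $(Z,N)$ with $N\ge0$ and $\E N^4$ uniformly bounded, $\Var\E[N\mid Z]$ is uniformly continuous in total variation.
\item Let $V,V'$ be independent multisets whose laws are within $\tau$ in total variation. Put $Y=|V|-|V'|$ and $g=\E[Y\mid V+V']$. Then $\E g^2\le(2\tau\,\E Y^4)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side is the distance from $\mu$ to $\mu(Z\in dz)\nu(\cdot\mid z)$, and the latter measure is within $\TV(\mu,\nu)$ of $\nu$.

(ii) Replacing $N$ by $\min\{N,A\}$ changes the standard deviation of $\E[N\mid Z]$ by at most $(\E N^4)^{1/2}/A$. For $N\le A$, the functional is Lipschitz by (i).

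(iii) Let $\mu$ be the law of $(V,V')$, and let $\mu'$ be that of $(V',V)$. The measure $|\mu-\mu'|$ has mass at most $4\tau$ and is bounded by $\mu+\mu'$. Swapping the two multisets changes the sign of $gY$. Therefore
\[
\E g^2=\E[gY]=\tfrac12\int gY\,d(\mu-\mu')\le\tfrac12\big(2\E[g^2Y^2]\big)^{1/2}(4\tau)^{1/2}\le(2\tau\,\E Y^4)^{1/2}.\qedhere
\]
\end{proof}

The last lemma supplies a statistic that detects any score with $\Pi s\ne0$. In setting (B), it is an infinitesimal counterpart of the theorem of \citet{fh}.

\begin{lemma}\label{lem:detect}
In setting \textup{(A)} or \textup{(B)}, let $\Pi s\ne0$. There are real functions $F_n(\xi)$ of $T(n^{1/d}\xi)$, a constant $C$, and a bounded function $\varphi$ with $\int s\varphi f\ne0$, with the following property. If the sample has density $f(1+b_n)$ with $\|b_n\|_\infty\to0$, then $\Var F_n(\Xn)\le Cn$ for large $n$, and the functions
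\[
\varphi_n(x)=\E\big[F_n(\mathbb X_{n-1}\cup\{x\})-F_n(\mathbb X_{n-1})\big]
\]
are uniformly bounded and converge to $\varphi$ almost everywhere on $\{f>0\}$.
\end{lemma}

\begin{proof}
Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. On each bounded set, $n^{1/d}(\mathbb X_{n-1}-x)$ converges in total variation to a Poisson process of intensity $f(x)$.

\emph{Setting \textup{(A)}.} Let $F_n(\xi)=\beta_0(n^{1/d}\xi,t)$. Adding a point changes $F_n$ by one minus the number of adjacent components. This is bounded, so the Efron--Stein inequality gives the variance bound. The change is determined by a large ball around the new point unless two adjacent components of that ball reach its boundary. By (P1), the limiting probability of this event tends to zero as the radius grows. Hence $\varphi_n(x)\to\varphi(x)=k(t^df(x))$, where $1-k(\lambda)$ is the expected number of components of $G_1(\eta)$ adjacent to $0$ at intensity $\lambda$.

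It remains to choose $t$. Clearly $|1-k(\lambda)|\le\omega_d\lambda$. Also $k(\lambda)$ decays exponentially as $\lambda\to\infty$, since exactly one component is adjacent to $0$ once a fixed fine grid of cells covering $B(0,1)$ is fully occupied. So $\kappa(y)=k(e^y)-k(e^{y+1})$ satisfies $|\kappa(y)|\le Ce^{-|y|}$, and $\int\kappa=1$ by telescoping. Its Fourier transform is analytic in a strip and not identically zero, so its real zeros are isolated.

Let $\nu$ be the image of the finite signed measure $sf\,dx$ under $\log f$. It is nonzero because $\Pi s\ne0$. Suppose that $\int s\,k(t^df)f=0$ for every $t>0$. Then $\int\kappa(y+z)\,\nu(dz)=0$ for every $y$. The continuous Fourier transform of $\nu$ therefore vanishes on a dense set, which is a contradiction.

\emph{Setting \textup{(B)}.} Let $F_n(\xi)$ be the Euler characteristic of the complex of $n^{1/d}\xi$ at a scale $t\le\rho$. Adding a point changes it by the alternating count of the simplices containing that point. This is at most $2^m$ in absolute value, where $m$ is the number of neighbors. Since $f$ is bounded, all moments of $2^m$ are bounded in $n$. This gives the variance bound, and the convergence to
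\[
\varphi(x)=\sum_{j\ge0}\frac{(-1)^ja_j}{j!}\big(t^df(x)\big)^j .
\]
Here $a_0=1$, and $a_j\in(0,\omega_d^j]$ is the volume of the set of $(y_1,\dots,y_j)$ that span a simplex with $0$ at scale one. Thus $\int s\varphi f$ is an entire function of $t^d$. If it vanished for all $0<t\le\rho$, then $\E[s(X)f(X)^j]$ would vanish for every $j$. As $f$ is bounded, this would force $\Pi s=0$.
\end{proof}

\end{document}
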